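# OPTIMAL STRATEGIES FOR POISSON TRANSIT NETWORKS: HYPERPATHS AND A SHARP APPROXIMATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study passenger routing in a transit network with $n$ stops. Uncapacitated vehicles are dispatched by independent Poisson processes, keep fixed running times, and are observed only at the passenger's current stop. Since one vehicle serves several stops, successive waits may be dependent, and following a shortest hyperpath can take $\Omega(n)$ times the optimal expected travel time. We show that the hyperpath equations, solved with a waiting weight close to $\ln n$ and combined with a deadline rule, give a strategy within a factor $(1+o(1))\ln n$ of the optimum. Estimating the optimum within $(1-\varepsilon)\ln n$ is PSPACE-hard for every fixed $\varepsilon\in(0,1)$. The usual shortest hyperpath cost is at most twice the optimum, and equals it when no vehicle can be overtaken.

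**Keywords :** transit network, hyperpath, optimal strategy, overtaking, approximation threshold.

## RÉSUMÉ

Dans un réseau de $n$ arrêts, à départs poissonniens indépendants, à temps de parcours fixes et sans contrainte de capacité, un usager n'observe que l'arrêt où il se trouve. Les équations des hyperchemins, jointes à une règle d'échéance, approchent son temps de trajet espéré minimal à un facteur $(1+o(1))\ln n$ près. Pour tout $\varepsilon\in(0,1)$ fixé, atteindre le facteur $(1-\varepsilon)\ln n$ est PSPACE-difficile.

## 1. INTRODUCTION

Frequency-based transit assignment rests on a simplification that is easy to overlook: each time a passenger reaches a stop, the wait is drawn anew. Independent lines with exponential headways are commonly taken to justify it. They do so for a single stop, but not for a network.

Suppose that a passenger has waited ten minutes at stop A without seeing a bus of line 2, and then takes an express to a stop B further along line 2. The gap seen at A is travelling towards B, and the passenger may have to sit through it again. The dependence can also help. A passenger who lets a bus go at A knows when it will reach B, and may keep it in reserve.

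Chriqui and Robillard (1975) posed the choice of attractive lines at one stop as an optimization problem, and Marguier and Ceder (1984) let this choice depend on the time already waited. Nguyen and Pallottino (1985) and Spiess and Florian (1989) passed from the stop to the network. Nguyen and Pallottino distinguish general strategies, which are arbitrary decision rules, from the hyperpaths to which they confine themselves for practical reasons. They close by suggesting that this compromise between behavior and tractability is a good one.

Later work enlarged the class of decision rules. Datar and Ranade (2000) treated bus networks with exponential waits, and Boyan and Mitzenmacher (2001) allowed increasing failure rates. Gentile, Nguyen and Pallottino (2005) added information displayed at stops. Liu, Blandin and Samaranayake (2019) maximized the probability of arriving on time. In these network models, the law of a wait does not depend on what was seen at earlier stops. We know of no earlier approximation guarantee for the problem in which a vehicle keeps its identity along its line.

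This paper solves that problem to the best asymptotic accuracy attainable in polynomial time, unless P = PSPACE. We assume independent Poisson dispatching, fixed running times, unlimited capacity and observation of the current stop only. Let $V$ be the least expected travel time over all strategies. Let $S(b)$ be the shortest hyperpath cost when waiting is given weight $b$. For a network with $n$ stops, we prove that

$$\frac{S(b)}{1+b}\;\le\;V\;\le\;(1+5ne^{-b})\,S(b),\qquad b\ge1,$$

and give an explicit strategy that achieves the upper bound. A weight slightly above $\ln n$ yields the ratio $(1+o(1))\ln n$, and improving the leading constant is PSPACE-hard. The hyperpath *equations* are thus an asymptotically optimal tool. The usual *rule* of boarding the first attractive vehicle is not, since it can lose a factor proportional to $n$.

Three ideas are adapted from other areas. The lower bound splits a gain into a threshold and an excess, as in the prophet inequality of Samuel-Cahn (1984). Absence of overtaking gives independent waits, much as it does in queueing networks (Walrand and Varaiya, 1980). The hardness proof starts from stochastic satisfiability, following Papadimitriou (1985) and Condon, Feigenbaum, Lund and Shor (1997). Papadimitriou and Yannakakis (1991) gave early hardness results for routing with partial information.

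Section two sets up the model and exhibits the failure of the usual rule. Section three bounds all strategies from below and gives a condition under which the hyperpath equilibrium is exact. Section four presents the deadline rule and the matching hardness theorem. All proofs are given in the appendix.

## 2. TRANSIT NETWORKS, STRATEGIES AND HYPERPATHS

A network consists of stops, directed walking arcs and lines. A line is a sequence of distinct stops. We write :

- $n$ = number of stops, including the origin $s$ and the destination $d$;
- $c_{ij}\ge0$ = time on walking arc $(i,j)$;
- $\phi_\ell>0$ = frequency of line $\ell$;
- $o_{\ell i}$ = offset of line $\ell$ at stop $i$, nondecreasing along the line;
- $\delta(i,j)$ = least time from $i$ to $j$ by walks and line segments, waiting excluded.

We assume that $d$ is reachable from every stop and that every circuit has positive total time.

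The dispatch times of line $\ell$ form a Poisson process of rate $\phi_\ell$ on the real line, independently of the other lines. Together these processes form the *timetable*. The vehicle dispatched at time $x$ passes stop $i$ at time $x+o_{\ell i}$, and we call $x$ its *coordinate*.

The passenger starts at $s$ at time 0. A *trip* is a sequence of visits to stops, the $k$-th being at $i_k$ during $[t_k,t'_k]$. Each visit is followed by a walk, or by a ride to the next stop on a vehicle that passes $i_k$ at time $t'_k$. Staying on board counts as a visit of zero duration. The trip ends on reaching $d$. Its duration is $T=W+M$, where $W$ is the time spent at stops and $M$ the time spent moving.

A passenger at $i$ at time $t$ *inspects* the coordinate $t-o_{\ell i}$ of each line $\ell$ serving $i$, that is, learns whether it carries a vehicle.

**Definition 1 -** A *strategy* is a measurable rule that assigns a trip to each timetable and each value of an independent random seed, and that uses only inspected information. Precisely, fix the seed and suppose that two timetables agree on all coordinates inspected up to some moment of the first trip. Then the two trips coincide up to that moment, and the same decision is taken at it. We put $V=\inf E[T]$, over all strategies.

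**Definition 2 -** A *hyperpath* $p$ prescribes, at each stop other than $d$ that it reaches, either a walk or a nonempty set $\Lambda$ of attractive lines with an alighting stop for each. It contains no circuit. To *follow* $p$ is to take the prescribed walks and, at the other stops, to board the first attractive vehicle passing strictly after one's arrival.

The hyperpath model assigns to each wait the mean $1/\sum_{\ell\in\Lambda}\phi_\ell$, and splits the passengers in proportion to the frequencies. Let $W_p$ and $M_p$ be the resulting *nominal* mean waiting and moving times. For $b>0$, let $S_i(b)$ be the minimum of $M_p+bW_p$ over the hyperpaths from $i$, and put $S(b)=S_s(b)$. The nominal shortest travel time is $S(1)$.

The labels $S_i=S_i(b)$ satisfy $S_d=0$ and

$$R_{\ell i}=\min_{j\text{ after }i\text{ on }\ell}\{o_{\ell j}-o_{\ell i}+S_j\},\tag{1}$$

$$S_i=\min\Big\{\min_{(i,j)}(c_{ij}+S_j),\ \min_{\Lambda}\frac{b+\sum_{\ell\in\Lambda}\phi_\ell R_{\ell i}}{\sum_{\ell\in\Lambda}\phi_\ell}\Big\},\qquad i\ne d,\tag{2}$$

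where an empty minimum is infinite. These are the equations of Nguyen and Pallottino (1985, Theorem 6), written on stops and with no wait for a walk. The label-setting algorithm of Spiess and Florian (1989) solves them in polynomial time.

Call $i\neq d$ a *waiting stop* if no walk attains the minimum in (2). Clearing denominators and maximizing over $\Lambda$ gives

$$\sum_\ell\phi_\ell\,(S_i-R_{\ell i})^+\le b,\quad\text{with equality at waiting stops.}\tag{3}$$

The definition of the labels also gives

$$S_i(b')\le(b'/b)\,S_i(b),\qquad b'\ge b.\tag{4}$$

The nominal cost can be far from the time that the passenger experiences.

**Theorem 1 -** *There are arbitrarily large networks with two lines in which $S(1)<1$ and $V\le1$, but following the unique shortest hyperpath for $b=1$ takes expected time at least $(n-4)/45$.*

## 3. BOUNDING THE OPTIMAL TRAVEL TIME : THE ROLE OF OVERTAKING

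**Definition 3 -** The *overtaking ratio* $\kappa$ is the least number $\kappa\ge1$ such that $o_{\ell j}-o_{\ell i}\le\kappa\,\delta(i,j)$ whenever $j$ comes after $i$ on a line $\ell$. If there is no such number, $\kappa=\infty$.

Thus $\kappa=1$ means that no vehicle can be overtaken. The next result limits what memory and planning can achieve. Its basis is that a vehicle caught by a shortcut could have been boarded where it was first seen.

**Theorem 2 -** *For every $b>0$ and every strategy with $E[T]<\infty$,*

$$S(b)\le b\,E[W]+E[T],\tag{5}$$

*and, if $\kappa$ is finite,*

$$S(b)\le b\,E[W]+\kappa\,E[M].\tag{6}$$

*In particular $V\ge S(b)/(1+b)$ and $V\ge S(1)/2$.*

**Theorem 3 -** *If $\kappa$ is finite, then $S(1)/\kappa\le V\le\kappa S(1)$. If $\kappa=1$, following any hyperpath produces exactly its nominal arc probabilities and mean waiting time, and a shortest hyperpath for $b=1$ is optimal among all strategies.*

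Theorem 3 gives a foundation for equilibrium assignment. Let the running and walking times depend on the aggregated flows, and let $X^*$ be a hyperpath equilibrium with these times as costs and $b=1$. Suppose that the times induced by $X^*$ have $\kappa=1$. Then passengers following their hyperpaths generate $X^*$ in expectation, and none of them can gain by any other strategy. Wardrop's principle then holds over all strategies. The condition can be checked by ordinary shortest path computations.

## 4. COMPUTING NEAR-OPTIMAL STRATEGIES

In the networks of Theorem 1, the passenger repeatedly accepts a vehicle whose benefit is too small for the time that has passed. The following rule, with weight $b$ and deadline $D$, prevents this.

**Basic deadline rule**

**Step 1** (Labels) - Solve (1)-(2) with weight $b$. The passenger must start at a stop $i$ and a time $t$ with $t+S_i\le D$.

**Step 2** (Walking) - If the current stop $i$ is $d$, terminate. If a walk attains the minimum in (2), take it and repeat step 2.

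**Step 3** (Waiting) - Board the first vehicle whose line $\ell$ and passing time $t$ satisfy

$$R_{\ell i}<S_i\qquad\text{and}\qquad t+R_{\ell i}\le D.\tag{7}$$

Ride to a stop attaining the minimum in (1) and return to step 2. If no such vehicle has come by time $D$, report failure.

**Theorem 4 -** *The rule reaches $d$ by time $D$ with probability at least $1-ne^{-b}$. This remains true for any independent dispatch processes in which an interval of length $u$ is free of line $\ell$ with probability at most $e^{-\phi_\ell u}$.*

The second statement covers regular headways with independent uniform phases. The proof also allows $n$ to be replaced by the number of waiting stops that the rule can reach. The waiting weight, which is exogenous in the hyperpath model, thereby acquires a meaning: $S(b)$ is a travel time that can be guaranteed with risk at most $ne^{-b}$.

To control the mean, the rule is applied in rounds $q=0,1,\dots$ Round $q$ uses weight $b+q$ and has its deadline

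$$D_q=(1+q/b)\,S(b)\tag{8}$$

time units after its start. A new round begins when the previous one reports failure. Call this the *deadline strategy*.

**Theorem 5 -** *For $b\ge1$, the deadline strategy satisfies*

$$\frac{S(b)}{1+b}\le V\le E[T]\le(1+5ne^{-b})\,S(b).\tag{9}$$

*For $n\ge3$ and $b=\lceil\ln n+\ln\ln n\rceil$, the ratio of the two extreme terms is at most $\ln n+\ln\ln n+O(1)$.*

Together with (4), Theorems 2 and 5 show that

$$\tfrac12\,S(1)\le V\le(1+o(1))\ln n\cdot S(1).\tag{10}$$

**Theorem 6 -** *Both bounds in (10) are asymptotically attained. There are networks with $V/S(1)\to1/2$. There are also networks with one line in which $V/S(1)\ge(1-o(1))\ln n$, even if the passenger knows the whole timetable.*

Theorem 6 concerns hyperpaths only, and leaves open whether some other tractable model is more accurate. The last theorem rules this out, asymptotically and in the worst case, unless P = PSPACE.

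**Theorem 7 -** *For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to compute a number between $V$ and $(1-\varepsilon)\ln n\cdot V$. This holds for acyclic networks whose times and frequencies are rationals with polynomially bounded numerators and denominators.*

The right-hand side of (9) achieves $(1+o(1))\ln n$ with one shortest hyperpath computation, so the threshold is sharp.

The reduction uses a line with one long gap, which holds back every passenger who tries to overtake its vehicles. The gap can be crossed through a bypass, but only by a passenger who can win a stochastic satisfiability game. A very small advantage inside the bypass thus changes the whole travel time by a factor $\ln n$.

## CONCLUSION

Under Poisson dispatching and fixed running times, the hyperpath model is exact in the absence of overtaking. With overtaking, its cost can be twice the optimum or too small by a factor $\ln n$, and its boarding rule can be far worse.

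The model can be repaired without changing its equations. A larger waiting weight and a deadline give the best asymptotic ratio available in polynomial time, unless P = PSPACE. In this sense the compromise proposed by Nguyen and Pallottino is optimal.

These are worst-case statements. The extremal networks have very circuitous lines, and Theorem 3 is the relevant bound when lines are nearly direct. Vehicle capacities, random running times and real-time information are not treated here.

## Appendix A

We use two standard properties of the Poisson timetable $\Pi$.

**(P1)** Suppose that a compact set of coordinates is explored by a rule that depends only on what it has already found. Conditionally on its findings, the vehicles outside this set are Poisson with the original rates. This is the strong Markov property for stopping sets; see Zuyev (1999).

**(P2)** For measurable $g\ge0$,

$$E\sum_{v\in\Pi}g(v,\Pi)=\sum_\ell\phi_\ell\int E\,g\big((\ell,x),\Pi\cup\{(\ell,x)\}\big)\,dx .$$

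This is the Mecke equation (Last and Penrose, 2017, Theorem 4.1).

All walks in the constructions below take zero time.

### Theorem 1 - Following a shortest hyperpath can take expected time $(n-4)/45$ although $V\le1$.

**Proof -** Take stops $a_0=s,\dots,a_K=d$ and $a'_j,a''_j$ for $0\le j<K$, so that $n=3K+1$. Line 1 serves $a_0,a'_0,a_1,a'_1,\dots,a'_{K-1}$. Line 2 serves $a_0,a''_0,a_1,a''_1,\dots,a''_{K-1}$. Both have frequency 1 and offset $j$ at the stops of index $j$. There are walks from $a'_j$ to $a_{j+1}$ and from $a''_j$ to $d$. Waiting for line 2 shows that $V\le1$.

For $b=1$, backward induction in (1)-(2) gives $S_{a_j}=(1+S_{a_{j+1}})/2<1$. The unique optimal choice at $a_j$ is to accept both lines, alight at the next stop and walk.

With probability $e^{-2}/2$, neither line has a vehicle in $[-1,0)$ and the first vehicle with nonnegative coordinate, say $y$, belongs to line 1. The passenger boards it and arrives at $a_1$ at coordinate $y-1$. The interval $[y-1,y)$ is empty on both lines, so the next vehicle is $y$ again, one time unit later. This repeats at every stop, and $T\ge K-1$. Hence $E[T]\ge(K-1)/(2e^2)\ge(n-4)/45$. ∎

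### Theorem 2 - Inequalities (5) and (6) hold.

**Proof -** For a vehicle $v$ of line $\ell$, let $i(v)$ be the stop at which its coordinate is first inspected, and put

$$g(v)=(S_{i(v)}-R_{\ell,i(v)})^+ .$$

Put $g(v)=0$ if the coordinate is never inspected. Let $G_k$ be the sum of $g(v)$ over the distinct vehicles boarded before visit $k$.

For (5), let $U_k=t_k$. For (6), let $U_k$ be $\kappa$ times the moving time before visit $k$. We show by induction that

$$S_s-S_{i_k}\le U_k+G_k.\tag{A.1}$$

This is clear at the first visit. It is preserved by a walk $(i,j)$, because $S_i\le c_{ij}+S_j$.

Suppose that visit $k$ is reached on vehicle $v$ of line $\ell$. Let $v$ be first inspected during visit $h<k$, at time $t\ge t_h$. Then

$$o_{\ell i_k}-o_{\ell i_h}=t_k-t\ge0 .$$

The stop $i_k$ comes after $i_h$ on $\ell$. Otherwise this difference would vanish, and the passenger's moves together with the line would contain a circuit of zero time. By (1),

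$$S_{i_h}\le g(v)+(o_{\ell i_k}-o_{\ell i_h})+S_{i_k}.$$

The term in parentheses is at most $t_k-t_h$ and at most $\kappa\,\delta(i_h,i_k)$. In either case it is at most $U_k-U_h$. Since $v$ was not boarded before visit $h$, we have $G_h+g(v)\le G_k$. Adding (A.1) for $h$ proves it for $k$.

It remains to show that $E\sum_v g(v)\le bE[W]$. By Definition 1, adding a vehicle at $(\ell,x)$ does not alter the trip before that coordinate is inspected. It therefore changes neither whether nor where the first inspection occurs.

During visit $k$, each line serving $i_k$ is inspected on an interval of length $t'_k-t_k$. Thus (P2) and (3) give

$$E\sum_v g(v)\le E\sum_k(t'_k-t_k)\sum_\ell\phi_\ell(S_{i_k}-R_{\ell i_k})^+\le b\,E[W].$$

Taking expectations in (A.1) at the destination proves (5) and (6). The last assertions follow from $W\le T$. ∎

### Theorem 3 - $S(1)/\kappa\le V\le\kappa S(1)$, and the model is exact for $\kappa=1$.

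**Proof -** The lower bound is (6) with $b=1$.

For the upper bound, follow a hyperpath $p$ with one change. Before each wait except the first, idle for $\kappa-1$ times the moving time since the previous wait, ignoring all vehicles.

Suppose that a wait at $i$ ends at time $t$ and that a later wait at $j$ starts at time $t'$. For every line $\ell$ serving both stops,

$$t'-t\ge\kappa\,\delta(i,j)\ge o_{\ell j}-o_{\ell i}.$$

The later wait uses only coordinates greater than $t'-o_{\ell j}\ge t-o_{\ell i}$, so it uses none that the earlier wait used. Apply (P1) to the coordinates used during waits. Conditionally on the past, every wait has its nominal law and its nominal split among the lines.

The arc probabilities are therefore nominal, and $E[T]\le W_p+\kappa M_p$. Choose $p$ shortest for $b=1$. When $\kappa=1$ there is no idling, which proves the remaining statements. ∎

### Theorem 4 - The deadline rule fails with probability at most $ne^{-b}$.

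**Proof -** By (2) and (7), every move ends at a stop $i$ and a time $t$ with $t+S_i\le D$. A ride strictly lowers the label. A walk does not raise it, and leaves it unchanged only if it takes zero time. As no circuit has zero time, the number of moves is finite.

Call a waiting stop $i$ *blocked* if, for every line $\ell$ with $R_{\ell i}<S_i$, no vehicle of $\ell$ passes $i$ during

$$[D-S_i,\ D-R_{\ell i}].$$

These intervals do not depend on the trip. The lines are independent, so by (3) the probability that $i$ is blocked is at most

$$\exp\Big(-\sum_\ell\phi_\ell(S_i-R_{\ell i})^+\Big)=e^{-b}.$$

A passenger who reaches $i$ does so by time $D-S_i$. If $i$ is not blocked, a vehicle satisfying (7) therefore comes. So if no stop is blocked, the rule reaches $d$ by time $D$ from every admissible start. A union bound, which needs no independence between stops, completes the proof. ∎

### Theorem 5 - The deadline strategy satisfies (9).

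**Proof -** Round $q$ starts at a stop $i$ with $S_i(b+q)\le D_q$. This holds for $q=0$. It passes from one round to the next by (4) and (8), since labels do not increase within a round. Every round thus has an admissible start.

The deadlines are deterministic. Round $q+1$ is needed only if some stop is blocked for round $q$, an event of probability at most $ne^{-b-q}$. For $b\ge1$ we obtain

$$E[T]\le D_0+\sum_{q\ge0}ne^{-b-q}D_{q+1}\le S(b)\Big(1+ne^{-b}\sum_{q\ge0}(q+2)e^{-q}\Big).$$

The last sum is less than 5. The lower bound in (9) is Theorem 2. For the stated $b$, the ratio is at most $(1+b)(1+5/\ln n)=\ln n+\ln\ln n+O(1)$. ∎

### The corridor

The following network serves in both remaining proofs. Let $r$ and $K$ be positive integers with $re^r\le K\le2re^r$. A *main line* of frequency 1 serves

$$a_0=s,\ a'_0,\ a_1,\ a'_1,\ \dots,\ a'_{K-1},\ a_K=d,$$

with offset $jr$ at the stops of index $j$. There is a walk from $a'_j$ to $a_{j+1}$.

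For a positive integer $m$, we may attach to each $a_j$, $j<K$, a *bypass*. This is a separate acyclic subnetwork leading from $a_j$ to $a_{\min(j+m,K)}$.

**Lemma A.1 -** *Suppose that each bypass, if any, is entered and crossed in time less than $mr$ with probability at most $K^{-2}$. Then, as $r\to\infty$, $T\ge(1-o(1))Kr$ with probability $1-o(1)$, uniformly over strategies. Without bypasses, this holds even if the timetable is known.*

**Proof -** Put $L=\lceil\sqrt r\,e^r\rceil=o(K)$. Each of the $L$ intervals $[-(h+1)r,-hr)$, $0\le h<L$, is free of main-line vehicles with probability $e^{-r}$, independently. So with probability at least $1-e^{-\sqrt r}-1/K$, one of them is empty and no bypass is crossed in time less than $mr$. Let $[x_0-r,x_0)$ be the empty interval.

On this event, we claim that the passenger's main-line coordinate is at least $x_0-r$ at every $a_j$ and at least $x_0$ at every $a'_j$. It starts at $0\ge x_0$. Waiting, riding and crossing a bypass do not decrease it. The stop $a'_j$ can be reached only by a vehicle from $a_j$, and the gap forces that vehicle to have coordinate at least $x_0$. The walk to $a_{j+1}$ lowers the coordinate by $r$. This proves the claim.

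At $a_K$ the claim gives $T\ge Kr+x_0-r\ge(K-L)r$. ∎

### Theorem 6 - Both bounds in (10) are asymptotically attained.

**Proof -** In the corridor without bypasses, $n=2K+1$, so $r=(1-o(1))\ln n$. The hyperpath that waits at each $a_j$, rides to $a'_j$ and walks has nominal cost $K$. Lemma A.1 gives $V/S(1)\ge(1-o(1))\ln n$.

For the other bound, take new stops $a_K=s,\dots,a_0=d$. From each $a_j$, $j\ge1$, a direct line of frequency $1/j$ goes to $d$ in zero time. There are also $K$ feeder lines of frequency 1 from $a_j$. Each takes time 1 to reach an intermediate stop of its own, and then zero time to reach $a_{j-1}$. A walk joins $a_j$ to each of these intermediate stops.

For $b=1$, induction in (1)-(2) gives the label $j$ to $a_j$ and to its intermediate stops. Hence $S(1)=K$.

At $a_j$, the passenger lets the first feeder vehicle go, waits one more time unit, and then walks to its intermediate stop to catch it. Any direct vehicle that appears in the meantime is boarded.

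The mean time spent at this stage is at most $1+1/K$. The feeder is used with probability at most $e^{-1/j}\le j/(j+1)$. So $a_j$ is reached with probability at most $(j+1)/(K+1)$, and

$$V\le\Big(1+\frac1K\Big)\sum_{j=1}^K\frac{j+1}{K+1}=\frac{K+3}{2}.$$

Together with Theorem 2, this gives $V/S(1)\to1/2$. ∎

### Encoding a formula

Let $F$ be a formula in conjunctive normal form with variables $y_1,\dots,y_k$ and $Q\ge1$ clauses, none empty or tautological. The variables are set in order. Of these, $k'$ are *random* and are set by fair coins. The others are set by a player who sees the earlier values. The *value* of $F$ is the largest probability with which the player can satisfy it.

It is PSPACE-hard to distinguish value 1 (*yes*) from value at most $1/2$ (*no*). Indeed, every PSPACE language has a public-coin interactive proof with perfect completeness (Shamir, 1992). The verifier's final test can be written as clauses, using further variables that the player sets last. See also Condon et al. (1997).

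Define

$$f=8kQ,\qquad A=Q+8fk,\qquad A_0=Q+k'(4f-2),\qquad H=16(k+1)A,$$

$$\eta=\frac1{4HA},\qquad\phi_0=\frac{\eta}{96H},\qquad\Delta=\frac{H\eta}{16},\qquad\lambda=H-H\eta A_0+4\Delta .$$

A *cell* is the following acyclic network, with entry $e$ and exit $e'$.

1. A *shuttle line* of frequency $\phi_0$ serves $e,w_1,w'_1,\dots,w_k,w'_k,e'$. Its offsets are $0$ at $e$, $i-1$ at $w_i$, $i$ at $w'_i$, and $H$ at $e'$.

2. Each variable has two *literal stops* $z_i^0,z_i^1$, each with a walk to $w'_i$. If the player sets $y_i$, there are walks from $w_i$ to both literal stops.

3. If $y_i$ is random, there is a stop $u_i$, with walks from $w_i$ to $u_i$ and from $u_i$ to $w'_i$. Two *coin lines*, of frequency $f$ and with all offsets zero, go from $u_i$ to $z_i^0$ and to $z_i^1$ respectively.

4. Each clause has an *express line* of frequency $\eta$. It serves, in increasing order of $i$, the stops $z_i^\beta$ for which $y_i=\beta$ satisfies the clause, and then $e'$.

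5. Each literal stop of a random variable has its own *express line* to $e'$, of frequency $4f\eta$.

All express lines have offset $i-1$ at $z_i^\beta$ and offset $k$ at $e'$. Their total frequency is at most $\eta A$.

Let $\xi$ be the time from the passenger's arrival at $e$ to the passage of the first shuttle vehicle. It is exponential with rate $\phi_0$, and the passenger cannot leave $e$ before then. Let $Y$ be the further time taken to reach $e'$.

**Lemma A.2 -** *In the yes case, some strategy has $Y\le H$ always and $E[Y]\le\lambda-\Delta$. In the no case, every strategy has $E\min(Y,2H)\ge\lambda+\Delta$.*

**Proof -** Measure time from the first shuttle passage, so that this vehicle has coordinate 0.

For random $y_i$, let the first two coin vehicles after time $i-1$ pass $u_i$ at times $i-1+\theta_i$ and $i-1+\theta'_i$. Let the first of them go to $z_i^{\beta_i}$. Then $\theta_i$ and $\theta'_i-\theta_i$ are independent exponentials of rate $2f$, and $\beta_i$ is a fair bit. Sums over $i$ below run over the random variables.

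Given a strategy, its *reference trip* is the trip it makes up to time $2H$ when two sets of vehicles are deleted: all express vehicles, and all shuttle vehicles with nonzero coordinate in $[-H,2H]$. Define $Z$ by

$$\eta Z=\sum_{\ell\text{ express}}\phi_\ell\cdot(\text{measure of the coordinates of $\ell$ inspected by the reference trip}).$$

The express lines are independent of the reference trip. Given that trip, the probability that some express vehicle lies on these coordinates is $1-e^{-\eta Z}$.

**a) Yes case.** The passenger boards shuttle vehicle 0 and alights at each $w_i$. For a variable set by the player, the passenger walks to the literal stop prescribed by a winning policy. For a random variable, the passenger walks to $u_i$ and takes the first coin vehicle.

At time $i$ the passenger walks to $w'_i$ and rejoins the shuttle. This is done from $u_i$ if no coin vehicle has come, in which case $y_i$ is given an arbitrary value. Other shuttle vehicles are ignored, and any express vehicle seen at a literal stop is boarded.

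Such an express vehicle has coordinate in $[0,1]$ and gives $Y\le k+1$. If none is seen, $Y=H$.

If $\sum\theta_i<1$, every clause contains a visited literal, and its line is inspected on an interval of length at least $1-\sum\theta_i$. In all cases, therefore,

$$Q\Big(1-\sum\theta_i\Big)+4f\sum(1-\theta_i)\le Z\le A .$$

Since $E\theta_i=1/(2f)$, we get $E[Z]\ge A_0-1/16$. Also $\eta A^2/2\le1/16$. The probability $P=E[1-e^{-\eta Z}]$ of seeing an express vehicle thus satisfies

$$\eta(A_0-1/8)\le P\le\eta A .$$

As $(k+1)\eta A=\Delta$, it follows that

$$E[Y]\le H-HP+(k+1)P\le H-H\eta A_0+3\Delta=\lambda-\Delta .$$

**b) No case.** Between times $0$ and $2H$, only shuttle coordinates in $[-H,2H]$ can be inspected. A second shuttle vehicle lies in this range with probability at most $3H\phi_0$. Deleting all such vehicles therefore changes $E\min(Y,2H)$ by at most $6H^2\phi_0=\Delta$. Assume that they have been deleted.

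With conditional probability at least $1-\eta Z$, the trip now coincides with the reference trip up to time $2H$. Note that $\eta Z\le2H\eta A=1/2$.

Call the reference trip *punctual* if it reaches $e'$. It must then do so on shuttle vehicle 0, at time $H$. The conditional mean of $\min(Y,2H)$ is at least $H(1-\eta Z)$ if the reference trip is punctual, and at least $2H(1-\eta Z)\ge H$ otherwise. Restoring the deleted shuttle vehicles, we obtain

$$E\min(Y,2H)\ge H-H\eta\,E[Z\,\mathbf 1_{\text{punctual}}]-\Delta.\tag{A.2}$$

We now extract an assignment from the reference trip. Give each random variable the value $\beta_i$. Give each other variable the value of the literal stop visited, or 0 if neither is visited.

The value given to a variable set by the player does not depend on the coin lines of later variables, since those can be inspected only after $w'_i$ has been left. Each $\beta_i$ is independent of the seed and of the coin lines of earlier variables. The assignment is thus produced by a randomized policy of the player. The event $\Sigma$ that it satisfies $F$ has probability at most $1/2$.

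For random $y_i$, let $B_i$ be the event that the reference trip does not board the coin vehicle passing at time $i-1+\theta_i$. This event is decided by that time. Hence the pair $(\mathbf 1_{B_i},\theta_i)$ is independent of $\theta'_i-\theta_i$.

A punctual trip visits at most one literal stop of $y_i$, and does so within $[i-1,i]$. Each clause therefore contributes at most 1 to $Z$. All $Q$ clauses can contribute only if $\Sigma$ or some $B_i$ occurs.

For random $y_i$, the time that a punctual trip spends at the literal stop is at most $(1-\theta_i)^+$. On $B_i$ it is at most $(1-\theta'_i)^+$. With $\Gamma_i=(1-\theta_i)^+-(1-\theta'_i)^+$, this gives

$$Z\,\mathbf 1_{\text{punctual}}\le Q-1+\mathbf 1_\Sigma+\sum\Big[4f(1-\theta_i)^++\mathbf 1_{B_i}-4f\,\mathbf 1_{B_i}\Gamma_i\Big].\tag{A.3}$$

The right side is nonnegative, so (A.3) holds for nonpunctual trips too.

We have $4fE(1-\theta_i)^+=4f-2+2e^{-2f}$. If $\theta_i\le1/2$, then $\Gamma_i\ge\min(\theta'_i-\theta_i,1/2)$, and this minimum has mean $(1-e^{-f})/(2f)\ge1/(4f)$. By the independence noted above,

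$$4f\,E[\mathbf 1_{B_i}\Gamma_i]\ge P(B_i,\ \theta_i\le1/2)\ge P(B_i)-e^{-f}.$$

Taking expectations in (A.3) and using $f\ge8k$,

$$E[Z\,\mathbf 1_{\text{punctual}}]\le A_0-\tfrac12+3ke^{-f}\le A_0-\tfrac7{16}.$$

By (A.2), $E\min(Y,2H)\ge H-H\eta A_0+6\Delta\ge\lambda+\Delta$. ∎

Write $|F|\ge2$ for the size of $F$.

**Lemma A.3 -** *There is an absolute constant $\gamma$ with the following property. From $F$, $r$ and $K\ge2$, one can construct in time polynomial in $|F|$, $r$ and $K$ an integer $m\le|F|^\gamma$ and an acyclic network with at most $|F|^\gamma\ln K$ stops, whose crossing time $\tau$ satisfies :*

1. *in the yes case, some strategy has $E[\tau]\le mr$ and $P(\tau>(m-1)r)\le K^{-2}$;*
2. *in the no case, every strategy that crosses almost surely has $P(\tau<mr)\le K^{-2}$.*

**Proof -** Join $J$ cells in series by walks, where $J$ is an integer between $J_0=128(\Delta\phi_0)^{-2}\ln(3K^2)$ and $2J_0$.

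The lines of a cell serve only its own stops, so they are uninspected until it is entered. By independence and stationarity, Lemma A.2 applies to each cell conditionally on the past. The initial waits $\xi_h$ are independent exponentials of rate $\phi_0$.

A sum of $J$ independent unit exponentials differs from $J$ by more than $\alpha J$ with probability at most $2e^{-J\alpha^2/8}$, for $\alpha\le1$. Take $\alpha=\Delta\phi_0/4$. Then $\sum\xi_h$ differs from $J/\phi_0$ by more than $J\Delta/4$ with probability at most $2/(3K^2)$.

The variables $\min(Y_h,2H)$ lie in $[0,2H]$. By the Azuma-Hoeffding inequality, their sum deviates from the sum of their conditional means by more than $J\Delta/4$, in a given direction, with probability at most

$$e^{-J\Delta^2/(32H^2)}\le1/(3K^2).$$

Put $\sigma=1/\phi_0+\lambda$. In the yes case, using the strategy of Lemma A.2 in each cell gives $E[\tau]\le J\sigma$, and $\tau\le J(\sigma-\Delta/2)$ with probability at least $1-K^{-2}$. In the no case, $\tau\ge J(\sigma+\Delta/2)$ with probability at least $1-K^{-2}$.

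Take $m=\lceil2\sigma/\Delta\rceil$, and change the unit of time so that $J\sigma=mr$. Then $J(\sigma-\Delta/2)\le(m-1)r$, which proves both statements. The size bounds hold because the parameters of a cell and their reciprocals are polynomially bounded in $|F|$. ∎

### Theorem 7 - Approximating $V$ within $(1-\varepsilon)\ln n$ is PSPACE-hard.

**Proof -** Fix a constant $C>\max(2\gamma,\gamma/\varepsilon)$, and take an integer $r=C\ln|F|+O(1)$. Build the corridor, with a separate copy of the network of Lemma A.3 as each bypass, attached by walks.

The resulting network is acyclic, and its size and numerical data are polynomially bounded in $|F|$. As $|F|\to\infty$,

$$\ln n\le(1+\gamma/C+o(1))\,r,\qquad mre^{-r/2}\to0.\tag{A.4}$$

A bypass is entered at most once, and its lines are uninspected before then. Lemma A.3 therefore applies to it conditionally on the past.

**a) No case.** Lemmas A.3 and A.1 give $V\ge(1-o(1))Kr$.

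**b) Yes case.** Use the following strategy. At $a_j$, watch the main line for at most $r/2$. If a vehicle comes, ride to $a'_j$ and walk to $a_{j+1}$. Otherwise take the bypass, using the strategy of Lemma A.3. If a crossing ever takes more than $(m-1)r$, use only bypasses from then on.

Until such a slow crossing occurs, the following invariant holds. When the passenger arrives at $a_j$, $j<K$, with main-line coordinate $x$, all main-line coordinates inspected at earlier visits are at least $x+r/2$.

The invariant is vacuous at $a_0$. After a ride and a walk, the new coordinate is at most $x+r/2-r$. After a bypass crossed in time at most $(m-1)r$ and ending short of $d$, it is at most $x+r/2+(m-1)r-mr$. Both quantities equal $x-r/2$, while every coordinate inspected earlier is at least $x$. So the invariant is preserved.

By (P1), each watch has conditional mean duration at most 1, and ends without a vehicle with probability $e^{-r/2}$. There are at most $K$ watches. Each crossing has mean duration at most $mr$. A slow crossing has probability at most $K^{-2}$ and is followed by at most $K$ further crossings. Using (A.4),

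$$V\le K\Big[1+e^{-r/2}\big(mr+K^{-2}\cdot Kmr\big)\Big]=(1+o(1))\,K .$$

The bounds in the two cases differ by a factor $(1-o(1))r$. Since $(1-\varepsilon)(1+\gamma/C)<1$, (A.4) shows that this factor exceeds $(1-\varepsilon)\ln n$, by a fixed proportion, for all sufficiently large formulas. A number between $V$ and $(1-\varepsilon)\ln n\cdot V$ therefore distinguishes the yes case from the no case. ∎
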